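# Dimension-Free Posterior Information Dynamics of Diffusion Models with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian prior, closed formulas show when a linear measurement affects reverse diffusion and which operator with given singular values supplies the most information. We prove that this picture holds, up to universal constants, for every log-concave prior. At each noise level and for each singular spectrum, the largest energy of the smoothed likelihood force over all orientations is comparable to an explicit function of the prior eigenvalues and the singular values. The operator aligned with the principal components attains this order at all noise levels at once. For isotropic priors, the spectrum alone therefore determines the whole energy profile up to a constant factor. The proof gives two inequalities for arbitrary jointly log-concave pairs. First, their mutual information is at least one fifth of that of the Gaussian pair with the same covariance. Second, it satisfies dimension-free strong data-processing and logarithmic Sobolev inequalities, even when the prior has no finite log-Sobolev constant. No constant depends on the dimension, the rank, the condition number, or the measurement noise.

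**Keywords:** diffusion models, linear inverse problems, log-concave priors, measurement design, strong data processing

## 1 Introduction

A diffusion model solves an inverse problem by adding a measurement-dependent term to its reverse dynamics. For an observation

$$R=AX+\varepsilon,$$

the exact term is the difference $g_t$ between the posterior and prior scores at noise level $t$. Meng (2026) calls it the *smoothed likelihood force* and identifies its mean energy with the rate at which the trajectory acquires information about $R$. That paper asks when this information is acquired and how the answer depends on the geometry of $A$.

For Gaussian priors it gives a complete answer. The energy has a closed form, and among row-orthonormal operators the principal subspace is the most informative at every noise level. For general priors, the corresponding estimate is

$$\mathbb E\|g_t\|^2\le a_t^2\Delta_t^{-2}\operatorname{Tr}\operatorname{Cov}(X),$$

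where $a_t$ and $\Delta_t$ are the signal coefficient and noise variance. This estimate does not involve $A$, and it can be too large by a factor of the dimension. Is the Gaussian answer an effect of linear conditional means, or does it describe a broad class of priors?

Some hypothesis is needed. If $X$ is uniform on $\{\pm1\}^d$, one precise linear measurement can reveal the entire signal. We show that log-concavity is enough. This class includes uniform laws on convex bodies and every proper prior defined by a convex regularizer, such as total variation or an $\ell_1$ penalty, with arbitrary convex constraints.

There are two obstacles. A log-concave prior need not satisfy a logarithmic Sobolev inequality, which is the usual tool for controlling entropy under noising. Also, conditioning can create random directions whose variance grows with the dimension. We address the first by revealing the measurement continuously, so that each information increment is a variance under a log-concave law. We address the second by revealing any direction whose conditional variance becomes large. A potential function shows that these extra observations cost only a constant multiple of the original ones.

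The paper makes three contributions.

1. We determine the largest force energy over all operators with given singular values, up to a universal factor, for every log-concave prior and every noise level (Theorem 5.2). One aligned operator attains it throughout the trajectory. The same conclusion follows for the accumulated information.

2. For every jointly log-concave pair $(X,R)$, we prove that $I(R;X_t)$ is at most a universal constant times $\|\operatorname{Cov}(X_t)\|\,\mathbb E\|g_t\|^2$, together with the corresponding strong data-processing inequality (Theorem 4.6).

3. For the same pairs, we prove that mutual information is at least one fifth of its Gaussian value (Theorem 4.3). The Gaussian assimilation formula thus gives a lower bound for every individual operator.

Section 2 fixes notation and states the results we import. Section 3 discusses earlier work. Section 4 gives the inequalities for log-concave pairs, and Section 5 applies them to operator geometry. Section 6 concludes. Proofs are in Appendix A.

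## 2 Background and Problem Setting

*Notation and forward noising.* The signal $X\in\mathbb R^d$ has covariance $\Sigma\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Eigenvalues are always listed in nonincreasing order. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letter $K$ denotes a universal constant that may change between occurrences, and $Z$ denotes fresh standard Gaussian noise. The noised state is

$$X_t=a_tX+\sqrt{\Delta_t}\,Z,\qquad a_t=e^{-t},\qquad \Delta_t=1-a_t^2 .$$

It is a rescaling of $Y_\gamma=\sqrt\gamma X+Z$ at $\gamma=\gamma_t=a_t^2/\Delta_t$.

*Force and assimilation.* For an observation $R$, put $g_t(x,r)=\nabla\log p_t(x\mid r)-\nabla\log p_t(x)$, where $p_t$ denotes the density of $X_t$. Define

$$D_\gamma=\mathbb E\operatorname{Cov}(X\mid Y_\gamma)-\mathbb E\operatorname{Cov}(X\mid Y_\gamma,R),\qquad \mathcal M_\gamma=I(R;Y_\gamma).$$

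With $g_t$ evaluated at $(X_t,R)$, the Tweedie and I-MMSE identities give (Meng, 2026, Section 4)

$$\mathbb E[g_tg_t^\top]=\frac{a_t^2}{\Delta_t^2}D_{\gamma_t},\qquad \mathcal M_\gamma=\frac12\int_0^\gamma\operatorname{Tr}D_u\,du. \tag{1}$$

The quantity $\mathcal M_{\gamma_t}$ is also the mean relative entropy between the posterior and prior reverse paths stopped at time $t$.

*Gaussian observations.* For a precision matrix $B\succeq0$, let $Y_B=B^{1/2}X+Z$ and $E(B)=\mathbb E\operatorname{Cov}(X\mid Y_B)$. Distinct observations have independent noises. Precisions add, and an observation can be simulated from one with larger precision. The measurement $R=AX+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\Gamma)$ and $\Gamma\succ0$ is equivalent to $Y_B$ with $B=A^\top\Gamma^{-1}A$. We use the standard relations

$$\frac{d}{du}E(B+uH)=-\mathbb E[C_uHC_u],\qquad C_u=\operatorname{Cov}(X\mid Y_{B+uH}), \tag{2}$$

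$$\begin{aligned} I(Y_H;Y_B\mid Y_{B_0})&=\frac12\int_0^1\operatorname{Tr}H\big[E(B_0+uH)-E(B_0+B+uH)\big]\,du\\ &\le\frac12\operatorname{Tr}H\big[E(B_0)-E(B_0+B+H)\big]\end{aligned} \tag{3}$$

(Guo et al., 2005; Payaró and Palomar, 2009). Whitening $X$ replaces a precision $B$ by $\Sigma^{1/2}B\Sigma^{1/2}$.

*Log-concave laws.* A law is log-concave if it has a log-concave density on its affine hull. It is isotropic if it has mean zero and identity covariance. Products, linear images, and conditioning on linear functionals preserve log-concavity. For a log-concave law $\mu$ with mean $m$ and covariance $C$, we import the following facts.

- **(F1)** There is a universal $\kappa$ such that $\operatorname{Var}_\mu h\le\kappa\,\mathbb E_\mu[\nabla h^\top C\nabla h]$ for locally Lipschitz $h\in L^2(\mu)$. This is the Kannan–Lovász–Simonovits (KLS) theorem in affine form (Bizeul et al., 2026, Theorem 1.1).
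- **(F2)** For $h(x)=(x-m)^\top M(x-m)$ with $M$ symmetric, (F1) holds with $2$ in place of $\kappa$ (Letwin, 2026, Theorem 1.2).
- **(F3)** If $e^{s(a^\top x)^2/2}\mu(dx)$ is log-concave and $s>0$, then $a^\top(X-m)$ is sub-Gaussian with variance proxy $1/s$ (Brascamp and Lieb, 1976). In particular, $\operatorname{Cov}(X\mid Y_\gamma)\preceq\mathrm{Id}/\gamma$.
- **(F4)** Every isotropic log-concave density on $\mathbb R^2$ is at most $Ke^{-\|z\|/K}$ (Kim and Samworth, 2016, Theorem 2).

## 3 Related Work

*Diffusion dynamics and operator geometry.* Biroli et al. (2024) describe the regimes of unconditional reverse diffusion. Meng (2026, Section 5.3) treats the conditional Gaussian case that we extend. At the clean endpoint, that case is Bayesian D-optimal design (Chaloner and Verdinelli, 1995). For non-Gaussian priors, Carson et al. (2012) optimize projections using information gradients, and Jin et al. (2026) study local observability of a data manifold. Our results compare all orientations, at every noise level.

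*Contraction of information.* Relative entropy contracts under Gaussian noising at a rate governed by the log-Sobolev constant of the reference law. The Poincaré constant governs the $\chi^2$ divergence (Chen et al., 2022; Klartag and Ordentlich, 2025). The entropy bound is vacuous for exponential and Laplace priors. Aras et al. (2019) bound mutual information by Fisher information for log-concave priors and general channels, with a bound that depends on the dimension. Theorem 4.6 replaces the log-Sobolev constant by $K\lambda_1$ whenever the pair is jointly log-concave.

*Convex geometry.* The slicing theorem (Klartag and Lehec, 2025), in the entropic form of Bobkov and Madiman (2011), compares log-concave and Gaussian entropies up to an additive error proportional to the dimension. At high noise this error exceeds the information itself, so multiplicative bounds are needed. Our inputs are (F2) and the KLS theorem, whose proof by Bizeul et al. (2026) builds on a criterion of Song and Zhang.

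*Methods.* Continuous observation is Eldan's (2013) stochastic localization, in the filtering form of El Alaoui and Montanari (2022). Chen and Eldan (2022) use it to derive entropy inequalities from covariance control. Eldan et al. (2020) adapt the localization to large covariance eigenvalues. The determinant calculation in Lemma 4.2 is related to the spectral-gap argument of Ball and Nguyen (2012). The use of many copies in Lemma 4.1 is similar in spirit to the suspension of Bizeul et al. (2026). Lemma 4.5 is known (see Klartag and Ordentlich, 2025), and we include its short proof.

## 4 Information Inequalities for Log-Concave Pairs

### 4.1 Infinitesimal and One-Dimensional Observations

An infinitesimal observation multiplies a law by $1+\epsilon G$ for a centered function $G$. The first lemma bounds the resulting changes in the mean, the covariance, and the noised law. Inverses are taken on the range of $C$.

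**Lemma 4.1 (Local estimates).** *Let $X\sim\mu$ be log-concave with mean $m$ and covariance $C$. For centered $G\in L^2(\mu)$, set*

$$v=\mathbb EG^2,\qquad b=\mathbb E[G\,(X-m)],\qquad \Theta=\mathbb E[G\,(X-m)(X-m)^\top].$$

*(a) We have*

$$b^\top C^{-1}b\le v,\qquad \|C^{-1/2}\Theta C^{-1/2}\|_F^2\le8v,\qquad \operatorname{Var}\mathbb E[G\mid Y_\gamma]\le\gamma\kappa\|C\|v .$$

*(b) Suppose that $G=a^\top(X-m)$ and that $e^{s(a^\top x)^2/2}\mu(dx)$ is log-concave for some $s>0$. With $\omega=v(1-sv)$,*

$$\|C^{-1/2}\Theta C^{-1/2}\|_F^2\le8\omega,\qquad \operatorname{Var}\mathbb E[G\mid Y_\gamma]\le\gamma\big(\|b\|^2+\kappa\|C\|\omega\big).$$

The factor $1-sv$ lets us integrate up to infinite precision.

**Lemma 4.2 (One linear functional).** *Let $X$ be log-concave with covariance $C$. Put $U=a^\top X$ and $\delta=\operatorname{Tr}\operatorname{Cov}(\mathbb E[X\mid U])$.*

*(a) If $C\succ0$ and $0\le T<\infty$, then*

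$$\mathbb E\log\det\operatorname{Cov}(X\mid\sqrt TU+Z)\ge\log\det C-\log(1+T\operatorname{Var}U)-4 .$$

*(b) We have*

$$\mathbb E\log\det\big(\mathrm{Id}+\operatorname{Cov}(X\mid U)\big)\ge\log\det(\mathrm{Id}+C)-\log(1+\|C\|)-4 .$$

*(c) For every $\gamma>0$, $I(U;Y_\gamma)\le\gamma(\delta+K\|C\|)$.*

### 4.2 Comparison with Gaussian Information

Let $I_{\rm G}(X;R)$ be the mutual information of the Gaussian pair with the same covariance as $(X,R)$.

**Theorem 4.3 (Gaussian lower bound).** *If $(X,R)$ is jointly log-concave, then*

$$\log\det\Sigma-\mathbb E\log\det\operatorname{Cov}(X\mid R)\le10\,I(X;R). \tag{4}$$

*Consequently, $I(X;R)\ge\frac15I_{\rm G}(X;R)$.*

The hypothesis covers $R=AX+\varepsilon$ with any independent log-concave noise. It also allows $X$ to be only part of the measured signal.

### 4.3 Contraction under Noising

The information estimates in Lemma 4.1 involve $\|C\|$, which conditioning can increase. The next result restores control by enlarging the observation.

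**Proposition 4.4 (Covariance capping).** *Let $(X,U)$ be jointly log-concave with $X$ isotropic, and let $L$ be a linear map of rank $k$. Put $\xi_s=sU+W_s$, where $W$ is an independent Brownian motion. Fix $T<\infty$ and set $n=k+I(X;\xi_T)$. There is a $\sigma$-field $\mathcal G$ with*

$$\sigma(LX,\xi_{[0,T]})\subseteq\mathcal G\subseteq\sigma(X,\xi_{[0,T]})$$

*such that $X$ is log-concave given $\mathcal G$ and, for all $\gamma>0$,*

$$\operatorname{Cov}(X\mid\mathcal G)\preceq32\,\mathrm{Id},\qquad \mathbb E\|\mathbb E[X\mid\mathcal G]\|^2\le40n,\qquad I(\mathcal G;Y_\gamma)\le K\gamma n. \tag{5}$$

For a precision $Q$ with eigenvalues $q_i$, write $n(Q)=\sum_i\min\{1,q_i\}$. Let $L$ project onto the eigenvectors with $q_i\ge1$, and take $U=(\mathrm{Id}-L)Q^{1/2}X$ and $T=1$. Then $I(X;\xi_1)\le\frac12\sum_{q_i<1}q_i$, so $n\le n(Q)$. Moreover, $Y_Q$ can be simulated from $\mathcal G$. This choice, and the choice $U=0$ with arbitrary $L$, give for isotropic log-concave $X$

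$$I(Y_Q;Y_\gamma)\le K\gamma\,n(Q),\qquad I(LX;Y_\gamma)\le K\gamma\operatorname{rank}L. \tag{6}$$

**Lemma 4.5 (Monotonicity).** *For log-concave $X$ and any observation $R$, both $\gamma E(\gamma\mathrm{Id})$ and $\gamma^2\operatorname{Tr}D_\gamma$ are nondecreasing in $\gamma$. Hence $\mathcal M_{1/\tau}$ is convex in $\tau>0$, and*

$$\gamma\operatorname{Tr}D_\gamma\le4(\mathcal M_{2\gamma}-\mathcal M_\gamma). \tag{7}$$

**Theorem 4.6 (Strong data processing and averaged log-Sobolev inequality).** *If $(X,R)$ is jointly log-concave, then for all $\gamma,t>0$,*

$$I(R;Y_\gamma)\le\frac{K\gamma\lambda_1}{1+K\gamma\lambda_1}\,I(R;X), \tag{8}$$

$$I(R;X_t)\le K\,(a_t^2\lambda_1+\Delta_t)\,\mathbb E\|g_t\|^2. \tag{9}$$

By (8), a fixed fraction of the information budget cannot enter the reverse trajectory until $\gamma$ is of order $1/\lambda_1$ or larger. This holds however small the budget is.

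*Scope of the inequalities.* Log-concavity of the prior and of each posterior is not enough for (8). Let $X$ be standard exponential and $R=\mathbf 1\{X>z\}$. As $z\to\infty$, the entropy of $R$ is asymptotic to $ze^{-z}$, while its entropy given $Y_\gamma$ is $O_\gamma(e^{-z})$. The ratio $I(R;Y_\gamma)/I(R;X)$ therefore tends to one for every $\gamma>0$.

## 5 Operator–Prior Alignment beyond Gaussian Priors

In this section $X$ is log-concave, $R=AX+\varepsilon$ has Gaussian noise, and $\beta_1\ge\dots\ge\beta_d\ge0$ are the eigenvalues of $B=A^\top\Gamma^{-1}A$. When $\Gamma=\sigma_y^2\mathrm{Id}$, these are the squared singular values of $A$ divided by $\sigma_y^2$. For a given $\gamma>0$, write

$$\ell_i=\min\{\lambda_i,1/\gamma\}.$$

### 5.1 Directional Allocation

**Lemma 5.1 (Directional bound).** *For any $H,B\succeq0$ with eigenvalues $h_i,\beta_i$,*

$$\operatorname{Tr}H\big[E(\gamma\mathrm{Id})-E(\gamma\mathrm{Id}+B)\big]\le K\sum_ih_i\ell_i\min\{1,(\gamma+\beta_i)\ell_i\}. \tag{10}$$

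When $H$ is a projector, (10) bounds the force energy in an arbitrary subspace. The matrices $H$, $B$, and $\Sigma$ need not commute.

### 5.2 The Matched-Spectrum Law

Call $A$ *aligned* if $\Sigma=\operatorname{diag}(\lambda_i)$ and $B=\operatorname{diag}(\beta_i)$ in a common orthonormal basis. Let $P_A$ be the projector onto the row space of $A$. An aligned Gaussian model has force energy and assimilation

$$\mathcal E_t^\star=\sum_i\frac{a_t^2\beta_i\lambda_i^2}{(\Delta_t+a_t^2\lambda_i)(\Delta_t+a_t^2\lambda_i+\Delta_t\beta_i\lambda_i)},$$

$$\mathcal M_\gamma^\star=\frac12\sum_i\log\frac{(1+\beta_i\lambda_i)(1+\gamma\lambda_i)}{1+(\beta_i+\gamma)\lambda_i}.$$

**Theorem 5.2 (Matched-spectrum law).** *There is a universal $K$ such that, for every log-concave prior, every spectrum $(\beta_i)$, and every $t>0$:*

1. *Every operator with this spectrum satisfies $\mathbb E\|g_t\|^2\le K\mathcal E_t^\star$.*
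2. *Every aligned operator with this spectrum satisfies $\mathbb E\|g_t\|^2\ge\mathbb E\|P_Ag_t\|^2\ge\mathcal E_t^\star/K$.*

The aligned operator depends on the prior only through $\Sigma$, and it does not depend on $t$. Since the bounds hold pointwise in time, this operator is optimal up to a constant factor on every window of the trajectory.

**Corollary 5.3 (Assimilation and path separation).** *Let $\mathcal M_\gamma^{\rm G}(A)$ be the assimilation under the Gaussian prior with covariance $\Sigma$. For every $A$ and $\gamma$,*

$$\tfrac15\mathcal M_\gamma^{\rm G}(A)\le\mathcal M_\gamma(A)\le K\mathcal M_\gamma^\star. \tag{11}$$

*For aligned $A$, the left side equals $\mathcal M_\gamma^\star/5$.*

**Corollary 5.4 (Spectrum sufficiency without symmetry).** *If the prior is isotropic, then every operator satisfies*

$$\mathcal E_t^\star/K\le\mathbb E\|P_Ag_t\|^2\le\mathbb E\|g_t\|^2\le K\mathcal E_t^\star .$$

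For such priors, any two masks of equal size and equal measurement noise have comparable force energies at all times. The null space carries at most a constant multiple of the row-space energy, however large its dimension.

**Corollary 5.5 (Mixtures).** *Suppose instead that $X$ is log-concave given a discrete label $J$ of entropy $\mathsf H(J)$. Compute $\mathcal M^{\rm G}_{\gamma,J}$ and $\mathcal M^\star_{\gamma,J}$ from $\operatorname{Cov}(X\mid J)$, which may be singular. Then*

$$\tfrac15\mathbb E\,\mathcal M^{\rm G}_{\gamma,J}(A)-\mathsf H(J)\le\mathcal M_\gamma(A)\le K\,\mathbb E\,\mathcal M^\star_{\gamma,J}+\mathsf H(J).$$

*Power-law spectra.* Let $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and consider $k$ orthonormal rows with precision $\beta\ge k^\alpha$. By Theorem 5.2, the largest information gain per unit of $\log\gamma$ is of order

$$\min\{\gamma,\ \gamma^{1/\alpha},\ k,\ k\beta/\gamma\},$$

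with constants depending only on $\alpha$. All log-concave priors with this covariance share these four regimes.

*Scope of the law.* The right side of (11) cannot be replaced by $K\mathcal M^{\rm G}_\gamma(A)$. Let $(U,V)$ be uniform on a disc, and set $X=(\epsilon U,V)$ and $R=U+Z$. As $\epsilon\to0$, the Gaussian value tends to zero, while $\mathcal M_\gamma\ge I(U+Z;\sqrt\gamma V+Z')>0$. A poorly aligned operator can thus benefit greatly from nonlinear dependence. By (11), it still cannot outperform the aligned operator by more than a constant factor.

## 6 Conclusion

For log-concave priors, the prior eigenvalues and the operator spectrum determine the best attainable rate of information gain at every noise level, up to a universal factor. Principal-component alignment attains that rate. The argument also shows that jointly log-concave pairs obey entropy inequalities that their marginals need not obey.

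The results concern exact scores and averages over the measurement, and we have not optimized the constants. For multimodal priors, Corollary 5.5 is informative when the label entropy is small relative to the information within components. Sharp constants and bounds at each fixed measurement remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Work in the affine hull and translate so that $m=0$. For bounded measurable $\phi$, the function $h_\phi(x)=\mathbb E\phi(\sqrt\gamma x+Z)$ is smooth, with bounded gradient $\sqrt\gamma\,\mathbb E[Z\phi(\sqrt\gamma x+Z)]$. Bessel's inequality gives

$$\mathbb E\|\nabla h_\phi(X)\|^2\le\gamma\,\mathbb E\phi(Y_\gamma)^2,\qquad\text{and also}\qquad \mathbb E[G\phi(Y_\gamma)]=\operatorname{Cov}(G,h_\phi). \tag{12}$$

*Part (a).* The first bound is Bessel's inequality. For symmetric $M$, take $h(x)=x^\top C^{-1/2}MC^{-1/2}x$. Then

$$\operatorname{Cov}(G,h)=\operatorname{Tr}(MC^{-1/2}\Theta C^{-1/2}),\qquad \mathbb E[\nabla h^\top C\nabla h]=4\|M\|_F^2. \tag{13}$$

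Cauchy–Schwarz and (F2) give the second bound. Cauchy–Schwarz, (F1), and (12) give the third, after taking the supremum over $\phi$.

*Part (b).* Assume $v>0$. Let $h$ be either a quadratic form, with $\kappa_h=2$, or a smooth function with bounded gradient and $\mathbb E\nabla h=0$, with $\kappa_h=\kappa$. We claim that

$$\operatorname{Cov}(G,h)^2\le\kappa_h\,\omega\,\mathbb E[\nabla h^\top C\nabla h]. \tag{14}$$

For $N$ copies $x_1,\dots,x_N$, write $S_N(f)=N^{-1/2}\sum_i(f(x_i)-\mathbb E_\mu f)$. Fix $0<\theta<s$ and define

$$\nu_N\propto\exp\{\theta S_N(G)^2/2\}\,\mu^{\otimes N}.$$

This law is log-concave, because $s\sum_iG(x_i)^2-\theta S_N(G)^2$ is a nonnegative quadratic form. By (F3), its density relative to $\mu^{\otimes N}$ is bounded in $L^p$, uniformly in $N$, for $1<p<s/\theta$.

If $f$ has polynomial growth, all moments of $S_N(f)$ under $\mu^{\otimes N}$ are bounded in $N$. The central limit theorem and uniform integrability therefore give

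$$\mathbb E_{\nu_N}S_N(f)\to0,\qquad \operatorname{Var}_{\nu_N}S_N(f)\to\operatorname{Var}_\mu f+\frac{\theta\operatorname{Cov}(G,f)^2}{1-\theta v}. \tag{15}$$

In particular, $\mathbb E_{\nu_N}f(x_1)\to\mathbb E_\mu f$.

By exchangeability, the covariance of $\nu_N$ acts through one matrix $C_N$ on tuples with zero sum, and through $C_N'=\operatorname{Cov}_{\nu_N}S_N(x)$ on constant tuples. The matrices $C_N'$ are bounded by (15). Since

$$\operatorname{Cov}_{\nu_N}(x_1)=(1-1/N)C_N+C_N'/N,$$

we have $C_N\to C$. For $F=S_N(h)$,

$$\nabla F^\top\operatorname{Cov}(\nu_N)\nabla F\le\frac1N\sum_i\nabla h(x_i)^\top C_N\nabla h(x_i)+\frac{\|C_N'\|}{N}\|S_N(\nabla h)\|^2 .$$

The expectation of the right side tends to $\mathbb E_\mu[\nabla h^\top C\nabla h]$.

Now apply (F1) or (F2) to $\nu_N$. In the quadratic case, (F2) is applied after replacing $h(x)$ by $h(x-\mathbb E_{\nu_N}x_1)$. The shift tends to zero, so it changes neither the limiting variance nor the limiting upper bound. We obtain

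$$\frac{\operatorname{Cov}(G,h)^2}{v(1-\theta v)}\le\operatorname{Var}_\mu h+\frac{\theta\operatorname{Cov}(G,h)^2}{1-\theta v}\le\kappa_h\mathbb E[\nabla h^\top C\nabla h],$$

where the first step uses $\operatorname{Var}h\ge\operatorname{Cov}(G,h)^2/v$. Letting $\theta\uparrow s$ proves (14).

Equations (13) and (14) give the first assertion of (b). For the second, put $z=\mathbb E\nabla h_\phi$ and apply (14) to $h_\phi(x)-z^\top x$:

$$\begin{aligned}|\operatorname{Cov}(G,h_\phi)|&\le\|b\|\|z\|+\sqrt{\kappa\|C\|\omega}\,\|\nabla h_\phi-z\|_{L^2}\\ &\le\sqrt{\|b\|^2+\kappa\|C\|\omega}\,\|\nabla h_\phi\|_{L^2}.\end{aligned}$$

Conclude by (12). ∎

### A.2 Continuous Observation

We recall the filtering identities used below (Kadota et al., 1971; Liptser and Shiryaev, 2001). Let $(X,U)$ be jointly log-concave. Let $\mathcal F_s$ be the filtration of $\xi_s=sU+W_s$, and write $\mathbb E_s$ for conditioning on it. The conditional law is the original law reweighted by $\exp(\xi_s^\top u-s\|u\|^2/2)$, so it is log-concave.

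Let $m_s,C_s$ be the conditional mean and covariance of $X$. Set

$$G_{s,i}(X)=\mathbb E_s[U_i\mid X]-\mathbb E_sU_i,\qquad v_s=\sum_i\mathbb E_sG_{s,i}^2,$$

and define $b_{s,i},\Theta_{s,i}$ from $G_{s,i}$ as in Lemma 4.1. For the innovation Brownian motion $\widetilde W$,

$$dm_s=\sum_ib_{s,i}\,d\widetilde W_s^i,\qquad dC_s=\sum_i\Theta_{s,i}\,d\widetilde W_s^i-\sum_ib_{s,i}b_{s,i}^\top\,ds. \tag{16}$$

For a bounded stopping time $\tau$,

$$I(X;\mathcal F_\tau)=\frac12\mathbb E\int_0^\tau v_s\,ds,\qquad I(Y_\gamma;\mathcal F_\tau)=\frac12\mathbb E\int_0^\tau\sum_i\operatorname{Var}_s\mathbb E_s[G_{s,i}\mid Y_\gamma]\,ds. \tag{17}$$

Let $M_s$ be $\mathrm{Id}+C_s$, or $C_s$ when $C_0\succ0$. By Itô's formula, $\log\det M_s$ has drift

$$-\sum_i\Big(b_{s,i}^\top M_s^{-1}b_{s,i}+\tfrac12\|M_s^{-1/2}\Theta_{s,i}M_s^{-1/2}\|_F^2\Big)\ge-5v_s. \tag{18}$$

The inequality follows from $M_s\succeq C_s$ and Lemma 4.1(a). The martingale part has quadratic variation rate at most $8d\,v_s$, and $\mathbb Ev_s\le\operatorname{Tr}\operatorname{Cov}U$. It therefore has mean zero at bounded stopping times.

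Finally, $\mathcal F_\infty=\sigma(U,W)$. Hence $C_s\to\operatorname{Cov}(X\mid U)$ almost surely and in $L^1$, and $I(Y_\gamma;\mathcal F_s)\uparrow I(Y_\gamma;U)$.

### A.3 Proof of Lemma 4.2

Work in the affine hull, assume $\operatorname{Var}U>0$, and use Section A.2 with $U=a^\top X$. Here $v_s=a^\top C_sa$, and $0\le sv_s\le1$ by (F3). Put $\omega_s=v_s(1-sv_s)$ and $\Omega=\int_0^\infty\omega_s\,ds$. By (16), $sv_s-\int_0^s\omega_u\,du$ is a martingale. Thus $\mathbb E_s\int_s^\infty\omega_u\,du\le1$, and

$$\mathbb E\Omega\le1,\qquad \mathbb E\Omega^2=2\,\mathbb E\int_0^\infty\omega_s\,\mathbb E_s\Big[\int_s^\infty\omega_u\,du\Big]ds\le2. \tag{19}$$

*Part (a).* By Lemma 4.1(b), the drift of $\log\det C_s$ is at least $-v_s-4\omega_s$. Comparison with the best linear estimator gives $\mathbb Ev_s\le v_0/(1+sv_0)$. Integrate and use (19).

*Part (b).* The best linear estimator at time $T$ has error covariance

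$$C^{\rm G}=C-\frac{TCaa^\top C}{1+Tv_0}\succeq\mathbb EC_T .$$

Part (a) says that $\mathbb E\log\det C_T\ge\log\det C^{\rm G}-4$. The function

$$M\mapsto\log\det(\mathrm{Id}+M)-\log\det M=\int_0^1\operatorname{Tr}(M+u\,\mathrm{Id})^{-1}du$$

is convex and decreasing. Jensen's inequality therefore gives

$$\mathbb E\log\det(\mathrm{Id}+C_T)\ge\log\det(\mathrm{Id}+C^{\rm G})-4 .$$

Moreover,

$$\frac{\det(\mathrm{Id}+C^{\rm G})}{\det(\mathrm{Id}+C)}=1-\frac{T\,a^\top C(\mathrm{Id}+C)^{-1}Ca}{1+Tv_0}\ge\frac1{1+\|C\|}.$$

Let $T\to\infty$, using that $\log\det(\mathrm{Id}+\cdot)$ is Lipschitz on positive semidefinite matrices.

*Part (c).* By (16), (17), and Lemma 4.1(b),

$$I(U;Y_\gamma)\le\frac\gamma2\Big(\delta+\kappa\,\mathbb E\int_0^\infty\|C_s\|\omega_s\,ds\Big).$$

Let $\widetilde X$ be an isotropic affine image of $X$ whose first coordinate is the standardized $U$. Put $N=\|\mathbb E[\widetilde X\widetilde X^\top\mid U]\|$. Then $\|C_s\|\le\|C\|\,\mathbb E_sN$, so the expected integral is at most $\|C\|\,\mathbb E[N\Omega]$. By (19), it remains to show that $\mathbb EN^2\le K$.

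Let $p$ be the density of $\widetilde X_1$. For each unit vector $e\perp e_1$, (F4) applied to $(\widetilde X_1,e^\top\widetilde X)$ gives

$$\mathbb E[(e^\top\widetilde X)^4\mid\widetilde X_1=u]\le Ke^{-|u|/K}/p(u).$$

For almost every $u$, this holds on a countable dense set of such vectors. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence, given $\widetilde X_1=u$,

$$N^2\le2u^4+2Ke^{-|u|/K}/p(u).$$

Integration against $p$ completes the proof. ∎

### A.4 Proof of Theorem 4.3

Use Section A.2 with $U=R$. Equations (17) and (18) give

$$\mathbb E\log\det C_T\ge\log\det\Sigma-10\,I(X;\xi_T)\ge\log\det\Sigma-10\,I(X;R).$$

Let $T\to\infty$. Fatou's lemma for the nonnegative quantity $\operatorname{Tr}C_T-\log\det C_T$, together with $L^1$ convergence of the trace, proves (4).

The matrix $\mathbb E\operatorname{Cov}(X\mid R)$ is at most the error covariance of the best linear estimator. By Jensen's inequality, the left side of (4) is therefore at least $2I_{\rm G}(X;R)$. ∎

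### A.5 Proof of Proposition 4.4

*Step 1 (construction).* Reveal information in stages, writing $C$ for the current conditional covariance of $X$. At each stage, perform the first applicable action below.

1. If $\|C\|\ge32$, reveal $e^\top X$ for a measurably chosen top unit eigenvector $e$ of $C$. Call this a *correction*.
2. Reveal the next of $k$ fixed linear functionals that determine $LX$, if any remains.
3. If the clock of $\xi$ is below $T$, run $\xi$ until the clock reaches $T$ or $\|C\|$ reaches $32$.

Stop when no action applies, and let $\mathcal G$ be everything revealed. Each correction lowers the rank of $C$, so there are at most $k+2d+1$ stages. At the end, $\|C\|<32$.

The interruption times are stopping times for $\sigma(X,U,W_{[0,s]})$. By the strong Markov property and induction, each stage starts from a log-concave conditional law of $(X,U)$ and a fresh Brownian motion. Section A.2 and Lemma 4.2 therefore apply conditionally at each stage.

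*Step 2 (continuous stages).* Let $\mathcal G_s$ be the information revealed by clock time $s$, and define $v_s$ relative to $\mathcal G_s$. Since $\mathcal F_s\subseteq\mathcal G_s\subseteq\mathcal F_s\vee\sigma(X)$,

$$\begin{aligned}\mathbb Ev_s&=\mathbb E\|U-\mathbb E[U\mid\mathcal G_s]\|^2-\mathbb E\|U-\mathbb E[U\mid\mathcal G_s,X]\|^2\\ &\le\mathbb E\|U-\mathbb E[U\mid\mathcal F_s]\|^2-\mathbb E\|U-\mathbb E[U\mid\mathcal F_s,X]\|^2 .\end{aligned}$$

Applying (17) to the original filtration gives

$$\mathbb E\int_0^Tv_s\,ds\le2I(X;\xi_T). \tag{20}$$

*Step 3 (potential).* Define

$$\Phi(C)=\operatorname{Tr}(C-\mathrm{Id})-2\log\det\frac{\mathrm{Id}+C}2 .$$

This function is nonnegative and is initially zero. For each stage, let $\delta$ be the conditional expected decrease of $\operatorname{Tr}C$. The law of total covariance gives $\mathbb E\sum\delta=\mathbb E\|\mathbb E[X\mid\mathcal G]\|^2$.

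By Lemma 4.2(b), revealing one linear functional changes $\Phi$ in conditional expectation by at most $-\delta+8+2\log(1+\|C\|)$. The three kinds of stage thus have the following bounds.

- For a correction, $\delta\ge\|C\|\ge32$. Since $8+2\log(1+x)\le x/2$ for $x\ge32$, the change is at most $-\delta/2$.
- For a prescribed functional, $\|C\|<32$, so the change is at most $-\delta+15$.
- For a continuous stage, (18) bounds the change by $-\delta$ plus the conditional expectation of $10\int v_s\,ds$ over that stage.

Summing and using (20), we obtain

$$\tfrac12\mathbb E\sum\delta\le15k+20I(X;\xi_T)\le20n .$$

This is the second bound in (5).

*Step 4 (information).* Apply the chain rule over the stages. By (17), Lemma 4.1(a), and (20), the continuous stages contribute at most $32\kappa\gamma I(X;\xi_T)$ to $I(\mathcal G;Y_\gamma)$. By Lemma 4.2(c), a prescribed functional contributes at most $\gamma(\delta+32K)$. A correction contributes at most $\gamma(1+K)\delta$, because $\|C\|\le\delta$. By Step 3, the expected total is at most a universal multiple of $\gamma n$. ∎

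### A.6 Proof of Lemma 4.5

Let $C=\operatorname{Cov}(X\mid Y_\gamma)\preceq\mathrm{Id}/\gamma$. By (2), the derivative of $\gamma E(\gamma\mathrm{Id})$ is $\mathbb E[C-\gamma C^2]\succeq0$.

Next put $C_R=\operatorname{Cov}(X\mid Y_\gamma,R)$ and $\bar C=\mathbb E[C_R\mid Y_\gamma]\preceq C$. Equation (2), its version conditional on $R$, and Jensen's inequality give

$$\frac d{d\gamma}\operatorname{Tr}D_\gamma=-\mathbb E\operatorname{Tr}(C^2-C_R^2)\ge-\mathbb E\operatorname{Tr}\big[(C-\bar C)(C+\bar C)\big]\ge-\frac2\gamma\operatorname{Tr}D_\gamma .$$

Thus $\gamma^2\operatorname{Tr}D_\gamma$ is nondecreasing. By (1), the derivative of $\mathcal M_{1/\tau}$ is $-\frac12\gamma^2\operatorname{Tr}D_\gamma$ at $\gamma=1/\tau$, which proves convexity. Finally,

$$\mathcal M_{2\gamma}-\mathcal M_\gamma\ge\frac{\gamma^2\operatorname{Tr}D_\gamma}2\int_\gamma^{2\gamma}\frac{du}{u^2}=\frac\gamma4\operatorname{Tr}D_\gamma .\qquad ∎$$

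### A.7 Proof of Theorem 4.6

After whitening, $Y_\gamma$ has precision at most $\gamma\lambda_1\mathrm{Id}$. Apply Proposition 4.4 with $U=R$ and $k=0$, and let $T\to\infty$. For a universal $K_0$,

$$I(R;Y_\gamma)\le K_0\gamma\lambda_1I(R;X). \tag{21}$$

Let $\varphi(\tau)=I(R;X+\sqrt\tau Z)$. For $\tau>0$ this function is finite, convex, and at most $I(R;X)$.

To prove (8), assume $I(R;X)<\infty$ and set $\tau_0=2K_0\lambda_1$. For $\tau\ge\tau_0$, (21) gives $\varphi(\tau)\le\frac{\tau_0}{2\tau}I(R;X)$. For $\tau\le\tau_0$, convexity then gives $\varphi(\tau)\le(1-\frac\tau{2\tau_0})I(R;X)$. In their respective ranges, both factors are at most $(1+\frac\tau{2\tau_0})^{-1}$. This is (8) with $K=4K_0$.

To prove (9), apply (21) to the jointly log-concave pair $(X+\sqrt\tau Z,R)$. With $\tau'=2K_0(\lambda_1+\tau)$, it gives $\varphi(\tau+\tau')\le\varphi(\tau)/2$. By convexity,

$$\varphi(\tau)\le2\tau'|\varphi'(\tau)|=2K_0(\lambda_1+\tau)\gamma^2\operatorname{Tr}D_\gamma,\qquad \gamma=1/\tau .$$

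Substitute $\gamma=\gamma_t$ and use (1). ∎

### A.8 Proof of Lemma 5.1

*Step 1 (isotropic signals).* We first show that, if $X$ is isotropic,

$$\operatorname{Tr}H\big[\mathrm{Id}-E(Q)\big]\le K\sum_ih_i\min\{1,q_i\}. \tag{22}$$

Write $H=\sum_m(h_m-h_{m+1})\Pi_m$, where $\Pi_m$ is a projector of rank $m$ and $h_{d+1}=0$. It suffices to treat $H=\Pi_m$. If $q_m\ge1$, the left side is at most $m$ and the bound holds.

Otherwise, let $Q'$ retain the top $m$ eigenvalues of $Q$, so that $Q\preceq Q'+q_m\mathrm{Id}$. Take $\mathcal G$ from Proposition 4.4 for $Q'$, as described before (6). Then $Y_Q$ can be simulated from $(\mathcal G,Y_{q_m})$.

Conditioning on $\mathcal G$ removes total variance at most $40n(Q')$. By Lemma 4.1(a), further conditioning on $Y_{q_m}$ removes expected variance at most

$$32\kappa q_m\,\mathbb E\operatorname{Var}(e^\top X\mid\mathcal G)\le32\kappa q_m$$

in each fixed unit direction $e$. The total in the range of $\Pi_m$ is at most

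$$40n(Q')+32\kappa mq_m\le(40+32\kappa)\,n(Q'),$$

which proves (22).

*Step 2 (general covariance).* For positive semidefinite $M_1,M_2$, Weyl's inequality gives

$$\lambda_{2i}(M_1M_2)\le\lambda_{2i-1}(M_1M_2)\le\lambda_i(M_1)\lambda_i(M_2). \tag{23}$$

Let $P$ project onto the $j$ prior eigenvectors with $\gamma\lambda_i\ge1$, and put $M=E(\gamma\mathrm{Id})-E(\gamma\mathrm{Id}+B)$. Since $M\succeq0$,

$$M\preceq2PMP+2P^\perp MP^\perp .$$

For the first block, $M\preceq\mathrm{Id}/\gamma$ gives $\operatorname{Tr}(HPMP)\le\sum_{i\le j}h_i/\gamma$. These are the first $j$ terms of the sum in (10).

For the second block, use $M\preceq\Sigma-E(\gamma\mathrm{Id}+B)$. Apply (22) to the whitened signal with

$$\widetilde H=\Sigma^{1/2}P^\perp HP^\perp\Sigma^{1/2},\qquad Q=\Sigma^{1/2}(\gamma\mathrm{Id}+B)\Sigma^{1/2}.$$

The $i$th eigenvalue of $P^\perp\Sigma$ is at most $\ell_i$. Using (23) for both matrices gives

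$$\operatorname{Tr}(HP^\perp MP^\perp)\le2K\sum_ih_i\ell_i\min\{1,(\gamma+\beta_i)\lambda_i\}.$$

Replacing $\lambda_i$ by $\ell_i$ does not change the minimum. ∎

### A.9 Proof of Theorem 5.2

Fix $\gamma=\gamma_t$ and put

$$w_i=\ell_i\min\{1,\beta_i\ell_i\},\qquad \mathcal S=\sum_iw_i .$$

The sequence $w_i$ is nonincreasing. With $c_i=\lambda_i/(1+\gamma\lambda_i)\in[\ell_i/2,\ell_i]$, we have

$$\frac{\Delta_t^2}{a_t^2}\mathcal E_t^\star=\sum_i\frac{\beta_ic_i^2}{1+\beta_ic_i}\in[\mathcal S/8,\ \mathcal S].$$

By (1), it suffices to prove that $\operatorname{Tr}D_\gamma\le K\mathcal S$ for every operator, and that $\operatorname{Tr}(P_AD_\gamma)\ge\mathcal S/K$ for aligned operators.

**Upper bound.** Let $k=\#\{i:\beta_i\ge\gamma\}$. Split $B=B_1+B_2$ into its top $k$ spectral components and the rest, with corresponding observations $R_1,R_2$. Let $Y,Y',Y''$ be observations with precisions $\gamma\mathrm{Id}$, $\gamma\mathrm{Id}$, $2\gamma\mathrm{Id}$. Since $B_2\preceq\gamma\mathrm{Id}$, the pair $(Y',R_2)$ can be simulated from $Y''$. By (7) and the chain rule,

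$$\frac\gamma4\operatorname{Tr}D_\gamma\le I(R_1,R_2;Y'\mid Y)\le I(R_2;Y'\mid Y)+I(R_1;Y''\mid Y). \tag{24}$$

We bound each term by $K\gamma\mathcal S$.

*Weak rows.* The $i$th eigenvalue of $B_2$ is at most $\min\{\beta_i,\gamma\}$. By (3) and Lemma 5.1,

$$I(R_2;Y'\mid Y)\le\tfrac12\operatorname{Tr}B_2\big[E(\gamma\mathrm{Id})-E(3\gamma\mathrm{Id})\big]\le K\gamma\sum_i\min\{\beta_i,\gamma\}\ell_i^2\le K\gamma\mathcal S .$$

If $k=0$, the upper bound is proved. Assume now that $k\ge1$.

*Strong rows when $\gamma\lambda_k\ge1$.* Here $\gamma\mathcal S\ge k$. Given $Y$, the signal is log-concave with covariance at most $\mathrm{Id}/\gamma$. After whitening this conditional law, $Y''$ has precision at most $2\,\mathrm{Id}$. Since $B_1$ has rank $k$, (6) gives $I(R_1;Y''\mid Y)\le Kk\le K\gamma\mathcal S$.

*Strong rows when $\gamma\lambda_k<1$.* Let $\Pi$ project onto the top $k$ prior eigenvectors. The chain rule gives

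$$I(R_1;Y''\mid Y)\le I(R_1;\Pi Y''\mid Y)+I\big(R_1,\Pi Y,\Pi Y''\,;\,\Pi^\perp Y,\Pi^\perp Y''\big). \tag{25}$$

By (3) and Lemma 5.1, the first term is at most

$$\gamma\operatorname{Tr}\Pi\big[E(\gamma\mathrm{Id})-E(3\gamma\mathrm{Id}+B_1)\big]\le K\gamma\sum_{i\le k}\ell_i\min\{1,4\beta_i\ell_i\}\le4K\gamma\mathcal S .$$

For the second term, whiten the prior. The observation on the right has precision at most $3\gamma\lambda_k\mathrm{Id}$. The observation on the left has precision $Q=\Sigma^{1/2}(B_1+3\gamma\Pi)\Sigma^{1/2}$, of rank at most $2k$. By (23), and because $\beta_i\ge\gamma$ for $i\le k$,

$$n(Q)\le2\sum_{i\le k}\min\{1,4\beta_i\lambda_i\}\le8\sum_{i\le k}\min\{1,\beta_i\ell_i\}.$$

Also $\lambda_k\le\ell_i$ for $i\le k$. Hence (6) bounds the second term of (25) by $3K\gamma\lambda_kn(Q)\le24K\gamma\mathcal S$. This completes the upper bound.

**Lower bound.** Work in a basis in which $\Sigma=\operatorname{diag}(\lambda_i)$ and $B=\operatorname{diag}(\beta_i)$.

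*Step 1 (variance of leading coordinates).* Let $N=\operatorname{diag}(\nu_i)\succeq0$ satisfy $\nu_i\lambda_i\le2$ for all $i>m$. We claim that

$$\prod_{i\le m}E(N)_{ii}\ge e^{-Km}\prod_{i\le m}(\lambda_i^{-1}+\nu_i)^{-1}. \tag{26}$$

Let $X'$ consist of the first $m$ coordinates of $X$. Split $Y_N=(Y^1,Y^2)$ after coordinate $m$. Applying Lemma 4.2(a) to $X'$ one row at a time, with Jensen's inequality, gives

$$\mathbb E\log\det\operatorname{Cov}(X'\mid Y^1)\ge\sum_{i\le m}\log\frac{\lambda_i}{1+\nu_i\lambda_i}-4m .$$

Given $Y^1$, the pair $(X',Y^2)$ is jointly log-concave. By (4), also conditioning on $Y^2$ lowers the left side by at most $10I(X';Y^2\mid Y^1)$. The whitened precision of $Y^2$ is at most $2\,\mathrm{Id}$, so (6) gives

$$I(X';Y^2\mid Y^1)\le I(X',Y^1;Y^2)=I(X';Y^2)\le Km .$$

Jensen's and Hadamard's inequalities now yield (26).

*Step 2 (reduction to partial sums).* Put $b_i=\min\{\beta_i,1/\ell_i\}$ and $B'=\operatorname{diag}(b_i)\preceq B$. Define $x_i=E(\gamma\mathrm{Id}+B')_{ii}/\ell_i$. With $C_u=\operatorname{Cov}(X\mid Y_{\gamma\mathrm{Id}+uB'})$, equation (2) gives

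$$\operatorname{Tr}(P_AD_\gamma)\ge\int_0^1\mathbb E\operatorname{Tr}(P_AC_uB'C_u)\,du\ge\int_0^1\sum_ib_i\big(\mathbb E(C_u)_{ii}\big)^2du\ge\sum_iw_ix_i^2 .$$

Set $w_{d+1}=0$. By summation by parts, it suffices to show that $\sum_{i\le m}x_i^2\ge m/K$ whenever $w_m>w_{m+1}$. By the arithmetic–geometric mean inequality, a universal lower bound on the geometric mean of $x_1,\dots,x_m$ is enough.

*Step 3 (two cases).* Suppose first that $m=d$ or $\gamma\lambda_{m+1}<1$. Then $N=\gamma\mathrm{Id}+B'$ satisfies the hypothesis of (26), and $\lambda_i^{-1}+\gamma+b_i\le3/\ell_i$. The geometric mean is at least $e^{-K}/3$.

Suppose instead that $\gamma\lambda_{m+1}\ge1$. Then $\ell_i=1/\gamma$ for $i\le m+1$, so $w_m>w_{m+1}$ forces $\beta_{m+1}<\gamma$. It follows that $B'\preceq\gamma\mathrm{Id}$. Put $\gamma_0=1/\lambda_m\le\gamma$. By Lemma 4.5,

$$E(\gamma\mathrm{Id}+B')\succeq E(2\gamma\mathrm{Id})\succeq\frac{\gamma_0}{2\gamma}E(\gamma_0\mathrm{Id}).$$

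Apply (26) with $N=\gamma_0\mathrm{Id}$. Since $\lambda_i^{-1}+\gamma_0\le2\gamma_0$ for $i\le m$, the geometric mean is at least $e^{-K}/4$. ∎

### A.10 Proofs of Corollaries 5.3–5.5

For Corollary 5.3, the lower bound is Theorem 4.3 applied to the jointly log-concave pair $(Y_\gamma,R)$. The upper bound follows by integrating Theorem 5.2 with (1).

For Corollary 5.4, every orthonormal basis diagonalizes $\Sigma=\mathrm{Id}$, so every operator is aligned.

For Corollary 5.5, the chain rule gives

$$I(R;Y_\gamma)-I(R;Y_\gamma\mid J)=I(J;Y_\gamma)-I(J;Y_\gamma\mid R)\in[-\mathsf H(J),\mathsf H(J)].$$

Apply (11) to each component on its affine hull. Compressing $B$ to a subspace cannot increase its ordered eigenvalues, and $\mathcal M^\star_\gamma$ is nondecreasing in each $\beta_i$. ∎
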